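# MULTIPLICATIVE DIFFUSIONS: SHARP ENTROPY RATES AND CUTOFF BEYOND THE RANK CONDITION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how fast the forward process of a multiplicative diffusion model reaches its latent distribution in high dimension. Gruhlke, Resseguier and Talla proved exponential convergence in $L^2$ under a pointwise rank condition on the noise. With at most $d$ Brownian motions in $\mathbb R^d$, this condition can hold only for $d\in\{2,3,4,7,8\}$. We replace it by a condition on the commutators of the noise matrices, and obtain convergence in relative entropy with no assumption on the data. For Gaussian tensors with $m$ Brownian motions, $C\sqrt d\le m\le d$, the optimal $L^2$ rate tends to $1$, while the optimal entropy rate has order $\sqrt{m/d}$. The dense tensor of the original model, $m=d$, therefore has a dimension-free entropy rate. For this tensor we also prove cutoff at time $\log d$, with explicit profiles in total variation and relative entropy.

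## 1 INTRODUCTION

A diffusion model starts its reverse process from the limit law of a noising process, although that process is only run up to a finite time. Choosing this time requires a quantitative convergence theorem. In the multiplicative score-based generative model (MSGM) of Gruhlke et al. (2026), the noise rotates the data. Their main convergence result, Theorem 3.3.1 of that paper, gives exponential decay in $L^2$ when the noise spans every tangent space of the sphere. In high dimension, the tensors used in their experiments cannot satisfy this hypothesis. Moreover, the initial $L^2$ distance can be exponentially large or infinite. We address both difficulties, with the following contributions.

**A convergence criterion based on commutators:** We bound the entropy rate from below by the nuclear norm of a matrix of commutators. The bound contains no dimensional factor and allows the noise to be rank-deficient at every point.

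**A matching speed limit:** With $m$ noise matrices of balanced size, the entropy rate is at most of order $\sqrt{m/d}$, and mixing takes time at least of order $\sqrt{d/m}$.

**Sharp rates for Gaussian tensors:** We find the limit of the optimal $L^2$ rate and the order of the optimal entropy rate for $C\sqrt d\le m\le d$. The two rates separate when $m\ll d$.

**The exact time horizon:** For $m=d$, the worst-case relative entropy at time $\log d+r$ tends to $e^{-r}/2$. The worst case is over all data distributions, including singular and heavy-tailed ones.

## 2 MULTIPLICATIVE SCORE-BASED GENERATIVE MODEL

### 2.1 FORWARD SDE

Let $d\ge3$. Throughout, we assume:

$$\text{Skew-symmetry: the matrices } G^1,\dots,G^m\in\mathbb R^{d\times d}\text{ are skew-symmetric.}\tag{A1}$$

With $\mathbf G(x)=[G^1x,\dots,G^mx]$ and a Brownian motion $B$ in $\mathbb R^m$, the forward Stratonovich SDE is

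$$d\vec x_s=\mathbf G(\vec x_s)\circ dB_s,\qquad \vec x_0\sim p_0.\tag{2.1}$$

Its solution is $\vec x_s=U_s\vec x_0$ for a random rotation $U_s$. Here $p_0$ is any probability measure on $\mathbb R^d$, and $p_s$ is the law of $\vec x_s$. Let $\sigma$ be the uniform probability measure on $\mathbb S^{d-1}$. The latent distribution $p_\infty$ is the law of $|\vec x_0|\Theta$, where $\Theta\sim\sigma$ is independent of $\vec x_0$.

The *optimal $L^2$ rate* $\alpha_*$ and the *optimal entropy rate* $\rho$ are the largest constants such that

$$\|p_s-p_\infty\|^2_{L^2(\mathbb R^d)}\le e^{-\alpha_*s}\|p_0-p_\infty\|^2_{L^2(\mathbb R^d)},\qquad D_{\rm KL}(p_s\|p_\infty)\le e^{-\rho s}D_{\rm KL}(p_0\|p_\infty)$$

for all $s\ge0$ and all $p_0$, with a square-integrable density in the first case. We also set

$$\delta(s)=\sup_{p_0}\|p_s-p_\infty\|_{\rm TV},\qquad T_{\rm mix}=\inf\{s:\delta(s)\le1/4\}.$$

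For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ are the operator, Frobenius and nuclear norms, and $\langle\cdot,\cdot\rangle$ is the Frobenius product. We write

$$S=\sum_k(G^k)^\top G^k,\qquad \|\mathbf G\|_{\rm inj}=\max_{|a|=1}\Big\|\sum_ka_kG^k\Big\|.$$

The letters $c,C$ denote positive absolute constants that may change between occurrences.

### 2.2 THE RANK CONDITION

Let $\mathbb V$ be the manifold of orthonormal pairs $(x,y)$ in $\mathbb R^d$, and let $h(x,y)=(\langle y,G^kx\rangle)_{k\le m}$. Gruhlke et al. (2026) assume

$$\text{Rank condition: }\operatorname{rank}\mathbf G(x)=d-1\text{ for every }x\ne0,\tag{A2}$$

which says that $h$ has no zero on $\mathbb V$. They prove

$$\alpha_*\ge\alpha(\mathbf G,d):=(d-1)\min_{\mathbb V}|h|^2.\tag{2.2}$$

**Proposition 2.2.1.** *If A1 and A2 hold with $m\le d$, then $d\in\{2,3,4,7,8\}$.*

The proof is in Section A. In every other dimension, $\alpha(\mathbf G,d)=0$ for all tensors with $m\le d$. Proposition J.1 of Gruhlke et al. (2026) shows that a Gaussian tensor has rank $d-1$ almost surely at each fixed $x$. This gives the correct rank at almost every point, but it does not give A2.

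## 3 CONVERGENCE BEYOND THE RANK CONDITION

### 3.1 ARBITRARY DATA DISTRIBUTIONS

For a skew-symmetric matrix $A$, put $X_Af(x)=Ax\cdot\nabla f(x)$, and let $X_k=X_{G^k}$. On $L^2(\sigma)$, the generator and Dirichlet form of the direction process are

$$L=\tfrac12\sum_kX_k^2,\qquad \mathcal E(f)=\tfrac12\sum_k\|X_kf\|_2^2.$$

Each $X_A$ preserves the space $\mathcal H_\ell$ of real spherical harmonics of degree $\ell$. Let $N_\ell=\dim\mathcal H_\ell$, and let $\lambda_\ell$ be the smallest eigenvalue of $-L$ on $\mathcal H_\ell$. Our first statement, assembled from classical results, reduces convergence to these eigenvalues.

**Theorem 3.1.1.** *Let A1 hold, and let $\mathfrak k$ be the Lie algebra generated by the $G^k$.*

1. *We have $2\inf_{\ell\ge1}\lambda_\ell/\ell\le\rho\le\alpha_*=2\inf_{\ell\ge1}\lambda_\ell$. In particular, $\rho\ge\alpha(\mathbf G,d)$.*
2. *For every $p_0$, both $D_{\rm KL}(p_s\|p_\infty)$ and $4\|p_s-p_\infty\|_{\rm TV}^2$ are at most $\sum_{\ell\ge1}N_\ell e^{-2s\lambda_\ell}$.*
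3. *The conditions $\alpha_*>0$, $\rho>0$, and "$\mathfrak kx=x^\perp$ for some $x\ne0$" are equivalent. They imply that this series converges for all $s>0$.*

The proof is in Section B. Thus the rate in equation 2.2 also holds in relative entropy, and rank $d-1$ at a single point suffices for exponential convergence. Part 3 gives no control on the dependence on $d$, which is the subject of the next three theorems.

### 3.2 A COMMUTATOR CONDITION

Define the skew-symmetric $m\times m$ matrix

$$\Omega(x,y)=\big(\langle y,[G^j,G^k]x\rangle\big)_{j,k}=\mathbf G(x)^\top\mathbf G(y)-\mathbf G(y)^\top\mathbf G(x).\tag{3.1}$$

On $\mathbb V$, let $X_A$ denote differentiation along $(e^{uA}x,e^{uA}y)$. For a matrix field $J$ on $\mathbb V$, set $(\operatorname{div}J)_k=\sum_jX_jJ_{jk}$.

**Theorem 3.2.1.** *Let A1 hold, and let $\omega>0$ and $K\ge1$. Suppose that a smooth field $J$ of skew-symmetric $m\times m$ matrices satisfies, everywhere on $\mathbb V$,*

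$$\|J\|\le1,\qquad \langle J,\Omega\rangle\ge\omega,\qquad\|\Omega\|_*\le K\omega,\qquad|\operatorname{div}J|^2\le K^2\omega d\Big(1+\frac{d|h|^2}{\|S\|}\Big).\tag{3.2}$$

*Then $\lambda_\ell\ge2^{-15}K^{-4}\omega\,\ell$ for all $\ell\ge1$. Consequently, $\rho\ge2^{-14}K^{-4}\omega$.*

The proof is in Section C. We will take for $J$ a smoothed polar factor of $\Omega$, so that $\omega$ is comparable to $\min_{\mathbb V}\|\Omega\|_*$. No lower bound on $|h|$ is needed.

### 3.3 A SPEED LIMIT

**Theorem 3.3.1.** *Let A1 hold, with $m\le d$ and $m\|\mathbf G\|_{\rm inj}^2\le K$. There is a constant $C_K$, depending only on $K$, such that*

$$\rho\le C_K\sqrt{m/d},\qquad \delta(s)\ge1-C_K(1+s)\sqrt{m/d}\quad\text{for all }s\ge0.$$

The proof is in Section D.

### 3.4 SHARP RATES AND CUTOFF FOR GAUSSIAN TENSORS

The *Gaussian tensor* is obtained by drawing independent standard Gaussian entries above the diagonal of each skew-symmetric $G^k$, then rescaling so that $\sum_k\|G^k\|_F^2=d$. For $m=d$, this is the tensor in equation 6.1 of Gruhlke et al. (2026). Our main result is the following, where $\Phi$ is the standard normal distribution function.

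**Theorem 3.4.1.** *There are absolute constants $c,C>0$ such that, for $C\sqrt d\le m\le d$, the Gaussian tensor has the following properties with probability at least $1-C/d$.*

1. *The optimal $L^2$ rate satisfies $1-C\sqrt{(\log d)/m}\le\alpha_*\le1$.*
2. *The optimal entropy rate satisfies $c\sqrt{m/d}\le\rho\le C\sqrt{m/d}$.*
3. *The mixing time satisfies*
$$\max\big\{\log d-3,\ c\sqrt{d/m}\big\}\le T_{\rm mix}\le\max\big\{\log d+5,\ C\sqrt{d/m}\,\log(d/m)\big\}.$$
4. *If $m\ge Cd\,(\log\log d/\log d)^2$, then for each fixed $r\in\mathbb R$, as $d\to\infty$,*
$$\delta(\log d+r)\to2\Phi\big(\tfrac12e^{-r/2}\big)-1,\qquad \sup_{p_0}D_{\rm KL}(p_{\log d+r}\|p_\infty)\to\tfrac12e^{-r}.$$
*The convergence is uniform in $m$ and over the tensors in this event.*

The proof is in Sections E and F. Every tensor with this normalization has $\alpha_*\le2\lambda_1=\lambda_{\min}(S)\le1$, so the rate in part 1 is asymptotically the best possible.

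## 4 WORKFLOW

The theorem suggests taking $m=d$ and the horizon $T=\log(d/(2\varepsilon))$, measured after any time change due to scheduling. For fixed $\varepsilon$, part 4 gives $D_{\rm KL}(p_T\|p_\infty)\le\varepsilon+o(1)$ for every data distribution. If the exact reverse dynamics is started from $p_\infty$, its output $\hat p_0$ then satisfies $D_{\rm KL}(p_0\|\hat p_0)\le\varepsilon+o(1)$, by data processing.

The same horizon works with only $Cd(\log\log d/\log d)^2$ noise matrices. This number is optimal up to the factor $(\log\log d)^2$: if $m=o(d/\log^2d)$, part 3 gives $T_{\rm mix}/\log d\to\infty$.

## 5 RELATED WORKS

The closest work is Gruhlke et al. (2026). Their Section K.1.1 proposes Hörmander's condition as a way to weaken A2, and their Section J.3 derives an upper bound of $1$ for the mean of $\alpha(\mathbf G,d)$. Theorem 3.1.1 carries out that proposal using Hörmander (1967) and Beckner (1992).

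Cutoff is known for Brownian motion on spheres (Saloff-Coste, 1994), for the uniform plane Kac walk (Hough & Jiang, 2017), and for Kac's walk on the sphere from a coordinate vector (Jain & Mizgerd, 2026). Salez (2025) gives a general criterion for non-negatively curved diffusions. A sampled Gaussian tensor has no rotation or permutation symmetry, and no such curvature bound is available for it. Baudoin & Bonnefont (2012) prove subelliptic log-Sobolev inequalities under a generalized curvature condition. For exchange dynamics on graphs, Kim & Sau (2024) and Caputo et al. (2026) control the spectral gap by low-degree polynomials. Parts 1 and 2 of Theorem 3.4.1 show that, in our setting, even the exact gap does not determine the entropy rate.

Several ingredients of the proofs have earlier sources. Bounding a sum of squares by the nuclear norm of its bracket matrix is the idea of Melin's inequality (Melin, 1971); we prove a form that is uniform in the degree and the dimension. Equation C.3 is a version of the identity behind the formula of Tuynman (1987), and the identity for powers in Lemma C.2.1 is familiar from Moser iteration. Section D uses the perturbed test function method (Papanicolaou et al., 1977). Applying matrix concentration in each irreducible representation follows Landau & Russell (2004). Section A is the classical obstruction to immersing projective spaces in codimension one.

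## 6 CONCLUSION AND DISCUSSION

The dense MSGM tensor violates the rank condition in all large dimensions. It nevertheless has an asymptotically optimal $L^2$ rate, a dimension-free entropy rate, and cutoff at time $\log d$.

Some questions remain. For small $m/d$, our bounds on $T_{\rm mix}$ differ by a factor $\log(d/m)$. For $m\ll\sqrt d$, the matrices and their first commutators cannot span a tangent space, and we have no quantitative lower bound on $\rho$. Finally, the absolute constants are not optimized, and we do not treat score estimation or time discretization.

# Appendix

We use the following standard facts. The space $\mathcal H_\ell$ is irreducible under $SO(d)$, and

$$N_\ell\le\min\{d^\ell,(d+\ell)^\ell/\ell!\}.$$

For an orthonormal basis $(e_i)$ of $\mathbb R^d$, let $X_{ij}$ be the field associated with $e_je_i^\top-e_ie_j^\top$. The operator $\Delta=\sum_{i<j}X_{ij}^2$ and the product $\nabla u\cdot\nabla v=\sum_{i<j}X_{ij}u\,X_{ij}v$ do not depend on the basis, either on the sphere or on $\mathbb V$. On $\mathcal H_\ell$, we have $-\Delta=\mu_\ell:=\ell(\ell+d-2)$. Each $X_A$ is skew-adjoint for the rotation-invariant probability measure, and $[X_A,X_{A'}]=-X_{[A,A']}$.

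## A PROOF OF PROPOSITION 2.2.1: THE RANK OBSTRUCTION

By adding zero matrices, assume $m=d$. The tangent bundle $T$ of $\mathbb{RP}^{d-1}$ consists of the pairs $(x,y)$ with $|x|=1$ and $y\perp x$, modulo $(x,y)\sim(-x,-y)$. The bilinear map $h$ respects this identification, and by A2 it is injective on each fibre. Hence $T\oplus\xi$ is trivial for some line bundle $\xi$.

The bundle $\xi$ is either trivial or the tautological bundle $\gamma$. Since $T\oplus1\cong\gamma^{\oplus d}$, the class $[\gamma]-1\in\widetilde{KO}(\mathbb{RP}^{d-1})$ is annihilated by $d$ or by $d+1$. By Adams (1962, Theorem 7.4), this class has order $2^\varphi$, where $\varphi$ counts the integers in $[1,d-1]$ congruent to $0,1,2$ or $4$ modulo $8$. Thus $2^\varphi\le d+1$.

This inequality fails for $d=5,6$, where $\varphi=3$. It fails for $9\le d\le14$, where $\varphi\ge4$. It also fails for $d\ge15$, because $\varphi\ge(d-2)/2$. $\square$

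## B PROOF OF THEOREM 3.1.1: REDUCTION TO SPHERICAL HARMONICS

Condition on the conserved norm. On each sphere of positive radius, the direction evolves by the self-adjoint semigroup $e^{sL}$, and its conditional law under $p_\infty$ is $\sigma$. By polar coordinates and the chain rule for relative entropy, it suffices to work on the unit sphere.

*Rates.* The identity for $\alpha_*$ follows from the spectral theorem. Initial densities $1+\epsilon f$, with $f$ an eigenfunction and $\epsilon\to0$, give $\rho\le\alpha_*$.

The inequality of Beckner (1992) states that, for $f=\sum_\ell f_\ell$ with $f_\ell\in\mathcal H_\ell$ and $\|f\|_2=1$,

$$\int f^2\log f^2\,d\sigma\le2\sum_{\ell\ge1}\beta_\ell\|f_\ell\|_2^2,\qquad\beta_\ell=\sum_{j=0}^{\ell-1}\frac{d-1}{d-1+2j}\le\ell.$$

For a smooth positive density $u_s=e^{sL}u_0$, the entropy has derivative $-4\mathcal E(\sqrt{u_s})$. Since $\mathcal E(f)\ge\sum_\ell\lambda_\ell\|f_\ell\|_2^2$, Grönwall's lemma gives

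$$\rho\ge2\inf_{\ell\ge1}\lambda_\ell/\beta_\ell\ge2\inf_{\ell\ge1}\lambda_\ell/\ell.\tag{B.1}$$

General initial laws are covered by heat-kernel smoothing and lower semicontinuity of the entropy. Finally, $2\lambda_\ell\ge\mu_\ell\min_{\mathbb V}|h|^2\ge\alpha(\mathbf G,d)\,\ell$.

*Arbitrary data.* Let $Z_\ell^x\in\mathcal H_\ell$ represent evaluation at $x$, so that $\|Z^x_\ell\|_2^2=N_\ell$. If the series in part 2 converges, the process started at $x$ has density

$$q_s^x=1+\sum_{\ell\ge1}e^{sL}Z_\ell^x,\qquad\|e^{sL}Z_\ell^x\|_2^2\le N_\ell e^{-2s\lambda_\ell}.\tag{B.2}$$

Indeed, this function gives the correct integral to every polynomial. For a point mass, both quantities in part 2 are at most $\|q_s^x-1\|_2^2$. Convexity extends the bound to all $p_0$.

*Equivalence.* Let $\mathcal K\subset SO(d)$ be the connected group with Lie algebra $\mathfrak k$. Suppose that $\mathfrak kx=x^\perp$ for a unit vector $x$. Its orbit is open. Since $\mathcal K$ acts by isometries, the orbit contains a ball of fixed radius around each of its points, so it is also closed. It is therefore the whole sphere, and the bracket condition holds everywhere.

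Hörmander (1967) then gives $\|f\|^2_{H^\epsilon}\le C_{\mathbf G}(\mathcal E(f)+\|f\|_2^2)$ for some $\epsilon>0$. Hence $\lambda_\ell$ grows at least like a positive power of $\ell$. Also $\lambda_\ell>0$ for $\ell\ge1$, because a function annihilated by all the $X_k$ is constant. For fixed $d$, $\beta_\ell$ grows logarithmically and $N_\ell$ polynomially. Thus $\rho>0$ by equation B.1, and the series converges.

Conversely, let $\alpha_*>0$. Then every $\mathcal K$-invariant function in $L^2(\sigma)$ is constant, so $\mathcal K$ acts irreducibly on $\mathbb R^d$. A connected irreducible Lie subgroup of $SO(d)$ is closed (Kobayashi & Nomizu, 1963, Appendix 5). The distance to an orbit is invariant, hence identically zero. The orbit is closed, so it is the whole sphere, and $\mathfrak kx=x^\perp$. $\square$

## C PROOF OF THEOREM 3.2.1: THE COMMUTATOR CONDITION

### C.1 HIGH DEGREES

**Lemma C.1.1.** *Under the hypotheses of Theorem 3.2.1, $\lambda_\ell\ge\omega\ell/32$ for all $\ell\ge4K^2d$.*

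*Proof.* Regard $f\in\mathcal H_\ell$ as a homogeneous harmonic polynomial. Lift it to $\mathbb V$ by

$$\phi(x,y)=f(z),\qquad z=x+iy.$$

The lift commutes with rotations. It is nonzero, as one sees from the polynomial $\operatorname{Re}(x_1+ix_2)^\ell$. By irreducibility, it is a multiple of an isometry into $L^2(\mathbb V)$. Choose $f$ with $-Lf=\lambda_\ell f$ and $\|\phi\|_2=1$. Then

$$E:=\sum_k\|X_k\phi\|_2^2=2\lambda_\ell,\qquad\sum_{i<j}\|X_{ij}\phi\|_2^2=\mu_\ell.$$

*Step 1: derivatives of the lift.* At a given point of $\mathbb V$, take a basis with $e_1=x$ and $e_2=y$. Put $w=\sum_{j\ge3}\partial_jf(z)e_j$ and $h_A=\langle y,Ax\rangle$. The component of $Az$ in the complex span of $x,y$ is $-ih_Az$. Euler's identity gives

$$X_A\phi=-i\ell h_A\phi+w\cdot Az,\tag{C.1}$$

where the dot product is bilinear. Hence $\sum_{i<j}|X_{ij}\phi|^2=\ell^2|\phi|^2+2|w|^2$, and so

$$2\|w\|_2^2=\ell(d-2).\tag{C.2}$$

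*Step 2: the mean of $|h|^2$.* For $j\ge3$,

$$X_{1j}h_A=-(Ay)_j,\qquad X_{2j}h_A=(Ax)_j,\qquad X_{1j}\phi=w_j,\qquad X_{2j}\phi=iw_j.$$

The remaining fields $X_{ij}$ annihilate $h_A$ at this point. Therefore $|\nabla h_A|^2\le|Ax|^2+|Ay|^2$, and equation C.1 yields

$$\operatorname{Im}(\bar\phi X_A\phi)=-\ell h_A|\phi|^2-\tfrac12\nabla h_A\cdot\nabla|\phi|^2.\tag{C.3}$$

Differentiating twice along the same rotations gives $\Delta h_A=-2(d-2)h_A$. Multiply equation C.3 by $h_A$ and integrate by parts:

$$(\ell+d-2)\int h_A^2|\phi|^2=\frac12\int|\nabla h_A|^2|\phi|^2-\int h_A\operatorname{Im}(\bar\phi X_A\phi).$$

Set $H^2=\int|h|^2|\phi|^2$. Summing over $A=G^k$ gives $\ell H^2\le\|S\|+H\sqrt E$, and thus

$$H^2\le2\|S\|/\ell+E/\ell^2.$$

Equation 3.1 gives $\omega\le\|\Omega\|_*\le2\|\mathbf G(x)\|_F\|\mathbf G(y)\|_F\le2\|S\|$. Using equation 3.2 and $\ell\ge4K^2d$, we obtain

$$\int|\operatorname{div}J|^2|\phi|^2\le K^2\omega d\Big(1+\frac{2d}\ell\Big)+\frac{2K^2d^2}{\ell^2}E\le\frac38\omega\ell+\frac18E.\tag{C.4}$$

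*Step 3: commutators.* Let $I=\int\sum_{j,k}J_{jk}\overline{X_j\phi}\,X_k\phi$. Since $\|J\|\le1$, we have $|I|\le E$. Define the matrix field $A=\sum_{j,k}J_{jk}[G^j,G^k]$. Integration by parts, the skew-symmetry of $J$ and equation C.1 give

$$I=-\int\bar\phi\sum_k(\operatorname{div}J)_kX_k\phi+\frac12\int\Big(-i\ell\langle J,\Omega\rangle|\phi|^2+\bar\phi\,w\cdot Az\Big).$$

At every point,

$$\|A(x,y)\|=\max_{(x',y')\in\mathbb V}\langle J(x,y),\Omega(x',y')\rangle\le K\omega.$$

By equation C.2 and $|z|=\sqrt2$, it follows that $\int|\bar\phi\,w\cdot Az|\le K\omega\sqrt{\ell d}\le\omega\ell/2$. Together with equation C.4, this gives

$$\frac{\omega\ell}4\le E+\sqrt E\,\Big(\frac38\omega\ell+\frac18E\Big)^{1/2}.$$

If $E\le\omega\ell/16$, the right-hand side is less than $0.22\,\omega\ell$, a contradiction. $\square$

### C.2 FROM HIGH DEGREES TO ALL DEGREES

**Lemma C.2.1.** *Let $b\ge1$ and $\theta>0$. If $\lambda_j\ge\theta j$ for all $j\ge bd$, then $\lambda_\ell\ge\theta\ell/(48b^2)$ for all $\ell\ge1$.*

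*Proof.* It suffices to treat $\ell<bd$. Put $M=2b^2d^2$, so that $\mu_j\le M$ for $j<bd$. Let $n=\lceil4M/\mu_\ell\rceil$. Then $n\le5M/\mu_\ell$, and

$$n\ell\le5M/(d-1)\le15b^2d.$$

Take a nonzero $f\in\mathcal H_\ell$ with $-Lf=\lambda_\ell f$, and set $g=f^n/\|f^n\|_2$. Test the eigenvalue equations for $L$ and $\Delta$ against $f^{2n-1}$. This gives

$$\mathcal E(g)=\frac{n^2}{2n-1}\lambda_\ell,\qquad\|\nabla g\|_2^2=\frac{n^2}{2n-1}\mu_\ell\ge2M.$$

Write $g=\sum_{j\le n\ell}g_j$ with $g_j\in\mathcal H_j$. The degrees $j<bd$ contribute at most $M$ to $\|\nabla g\|_2^2$, hence at most half of it. For the other degrees,

$$\lambda_j\ge\frac{\theta\mu_j}{n\ell+d}\ge\frac{\theta\mu_j}{16b^2d}.$$

Therefore $\lambda_\ell/\mu_\ell=\mathcal E(g)/\|\nabla g\|_2^2\ge\theta/(32b^2d)$. The claim follows from $\mu_\ell\ge2\ell d/3$. $\square$

Theorem 3.2.1 follows with $b=4K^2$ and $\theta=\omega/32$, since $32\cdot48\cdot16\le2^{15}$.

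## D PROOF OF THEOREM 3.3.1: THE SPEED LIMIT

We construct a second driving path that tracks $B$ at a small entropy cost. Put $\kappa=\sqrt{d/m}\ge1$. Let $W$ be a Brownian motion independent of $B$, and solve

$$dY_s=\kappa r_s\,ds+dW_s,\qquad Y_0=0,\qquad r_s=B_s-Y_s.$$

Then $r$ is an Ornstein–Uhlenbeck process with $\mathbb E|r_s|^2\le m/\kappa$. Writing $R=\sum_kr_kG^k$, we get $\mathbb E\|R_s\|^2\le K/\kappa$. Let $x_s$ and $\tilde x_s$ solve equation 2.1 from the same unit vector $x_0$, driven by $B$ and $Y$ respectively.

### D.1 THE TRACKING ERROR

**Lemma D.1.1.** *We have $\mathbb E|x_s-\tilde x_s|^2\le C_K(1+s)/\kappa$.*

*Proof.* Let $\mathcal A$ be the generator of $(x,\tilde x,r)$. For a smooth matrix function $F(r)$,

$$\mathcal A\langle x,F\tilde x\rangle=\big\langle x,\big(\mathcal MF+\kappa(FR-r\cdot\nabla F)\big)\tilde x\big\rangle,$$

where

$$\mathcal MF(r)=\frac12\sum_k\partial_u^2\Big|_{u=0}\Big(e^{-uG^k}F(r+ue_k)+F(r-ue_k)e^{uG^k}\Big).$$

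For $F=e^R$, the term multiplied by $\kappa$ vanishes. Moreover, $M:=\mathcal M(e^R)$ vanishes at $r=0$.

By Duhamel's formula, every Fréchet derivative of the exponential at a skew-symmetric matrix has norm at most $1$. Since $\sum_k\|G^k\|^2\le K$, the first two derivatives of $M$ with respect to $R$ have norm at most $4K$. The linear part $M_1$ of $M$ therefore satisfies

$$\|M_1\|\le4K\|R\|,\qquad\|M-M_1\|\le2K\|R\|^2,\qquad\|\mathcal MM_1\|\le4K^2\|R\|+8K^2.$$

Set $\Psi=\langle x,(e^R+M_1/\kappa)\tilde x\rangle$. Using $r\cdot\nabla M_1=M_1$, we find

$$|\mathcal A\Psi|\le\|M-M_1+M_1R+\kappa^{-1}\mathcal MM_1\|\le C_K(\|R\|^2+\kappa^{-1}).$$

Initially $\Psi=1$. Dynkin's formula and the bound on $M_1$ give

$$\mathbb E\langle x_s,e^{R_s}\tilde x_s\rangle\ge1-C_K(1+s)/\kappa.$$

Both $x_s$ and $e^{R_s}\tilde x_s$ are unit vectors, and $|e^{R_s}\tilde x_s-\tilde x_s|\le\|R_s\|$. The lemma follows. $\square$

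### D.2 CHANGE OF MEASURE

Let $y_0$ be independent of $(B,W)$, with any law on the cap $\{y\in\mathbb S^{d-1}:|y-x_0|\le1/2\}$. Let $y_s$ solve equation 2.1 driven by $B$, and let $\nu_s$ be its law. The flow is isometric, so $|y_s-x_s|\le1/2$.

By the Lebesgue decomposition of $\nu_s$, there is a Borel set $A$ such that

$$\nu_s|_A\le e^{d/16}\sigma,\qquad\sigma(A^c)\le e^{-d/16}.$$

Let $\mathbb P$ be the law of $(y_0,B,Y)$ on $[0,s]$, and consider the event $\mathcal G=\{y_s\in A,\ |y_s-\tilde x_s|\le1\}$. Lemma D.1.1 and Markov's inequality give

$$\mathbb P(\mathcal G)\ge\nu_s(A)-C_K(1+s)/\kappa.$$

Let $\mathbb Q$ be the law under which $Y$ is instead a Brownian motion independent of $(y_0,B)$. By Girsanov's theorem,

$$D_{\rm KL}(\mathbb P\|\mathbb Q)=\frac{\kappa^2}2\int_0^s\mathbb E|r_u|^2du\le\frac{\kappa ms}2=\frac{ds}{2\kappa}.$$

Under $\mathbb Q$, the vectors $y_s$ and $\tilde x_s$ are independent. A cap $\{y:\langle y,e\rangle\ge1/2\}$ has $\sigma$-measure at most $e^{-d/8}$. Hence $\mathbb Q(\mathcal G)\le e^{-d/16}$. The entropy inequality

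$$\mathbb P(\mathcal G)\log\frac1{\mathbb Q(\mathcal G)}\le D_{\rm KL}(\mathbb P\|\mathbb Q)+\log2\tag{D.1}$$

now yields

$$\nu_s(A)\le C_K(1+s)/\kappa.\tag{D.2}$$

Comparing $\nu_s(A^c)$ with $\sigma(A^c)$ proves the bound on $\delta(s)$.

For the bound on $\rho$, take $y_0$ uniform on the cap. The sphere is covered by $5^d$ such caps, so $D_{\rm KL}(\nu_0\|\sigma)\le d\log5$. Suppose that $\kappa$ exceeds a large constant depending on $K$. Then equation D.2 gives $\nu_s(A^c)\ge1/2$ at time $s=c_K\kappa$, for some $c_K>0$. Equation D.1, applied to $\nu_s$, $\sigma$ and $A^c$, gives

$$D_{\rm KL}(\nu_s\|\sigma)\ge d/32-\log2\ge d/64.$$

Thus $e^{-\rho s}\ge1/(64\log5)$, and $\rho\le C_K/\kappa$. For the remaining bounded values of $\kappa$, use $\rho\le2\lambda_1\le\|S\|\le K$. $\square$

## E ESTIMATES FOR THE GAUSSIAN TENSOR

**Proposition E.1.** *If $C_0$ is a large enough absolute constant and $C_0\sqrt d\le m\le d$, then with probability at least $1-C/d$,*

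$$m\|\mathbf G\|_{\rm inj}^2\le C,\qquad\|S-I_d\|\le C/\sqrt m,\tag{E.1}$$

*and, for all $\ell\ge1$,*

$$\lambda_\ell\ge c\,\ell\sqrt{m/d},\tag{E.2}$$

$$\lambda_\ell\ge\frac\ell2\Big(1-C\sqrt{\ell\log d/m}\Big).\tag{E.3}$$

The hypothesis forces $d\ge C_0^2$, so we may assume that $d$ is large. We prove the proposition for independent upper-triangular entries of variance $v=1/(m(d-1))$. Passing to the normalized tensor multiplies $L$ by $d/\operatorname{tr}S$. By equation E.1, this factor is $1+O(m^{-1/2})$, which preserves all three estimates.

### E.1 NORM BOUNDS

For unit vectors $a,x,y$, the variable $\sum_ka_k\langle y,G^kx\rangle$ is centered Gaussian with variance at most $v$. For unit $x$, the variable $\langle x,Sx\rangle$ has law $v\chi^2_{m(d-1)}$. Gaussian and chi-square tail bounds, with a union bound over $1/8$-nets of the unit spheres, give equation E.1 with probability at least $1-Ce^{-d}$.

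Fix $(x,y)\in\mathbb V$ and write

$$G^kx=h_ky+p_k,\qquad G^ky=-h_kx+q_k,\qquad p_k,q_k\perp x,y.$$

Let $P,Q$ be the $(d-2)\times m$ matrices with columns $p_k,q_k$. By rotation invariance, their entries are independent $\mathcal N(0,v)$ variables. They are also independent of the compressions of the $G^k$ to $\{x,y\}^\perp$. Equation 3.1 becomes

$$\Omega=P^\top Q-Q^\top P.$$

Since $\|P\|_F^2=\langle x,Sx\rangle-|h|^2$ and $|h|\le\|\mathbf G\|_{\rm inj}$, equation E.1 implies, at every point of $\mathbb V$,

$$\|P\|,\|Q\|\le C/\sqrt m,\qquad1/2\le\|P\|_F^2\le2.\tag{E.4}$$

In the union bounds below, it therefore suffices to condition on values of $P$, or of $(P,Q)$, that satisfy these inequalities.

### E.2 THE NUCLEAR NORM OF THE COMMUTATOR MATRIX

Condition on such a $P$, and let $\varsigma_1,\dots,\varsigma_m$ be the singular values of $\Omega$. A direct computation gives

$$\mathbb E\sum_i\varsigma_i^2=2v(m-1)\|P\|_F^2\in[c/d,C/d].$$

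The product $P^\top Q$ involves only the projection of $Q$ onto the range of $P$. This projection is a Gaussian matrix of size at most $m\times m$, and its operator norm has fourth moment at most $C(vm)^2$. Hence

$$\mathbb E\sum_i\varsigma_i^4\le Cm\|P\|^4(vm)^2\le\frac C{md^2}.$$

Hölder's inequality gives $\mathbb E\sum\varsigma_i^2\le(\mathbb E\sum\varsigma_i)^{2/3}(\mathbb E\sum\varsigma_i^4)^{1/3}$. With Cauchy–Schwarz for the upper bound, we obtain

$$c\sqrt{m/d}\le\mathbb E\|\Omega\|_*\le C\sqrt{m/d}.$$

The map $Q\mapsto\|\Omega\|_*$ is $2\|P\|_F$-Lipschitz for the Frobenius norm. By Gaussian concentration, it is within a factor $2$ of its mean, except with probability $2e^{-cm/(dv)}\le2e^{-c'm^2}$.

Take an $\epsilon$-net of $\mathbb V$ with at most $(C/\epsilon)^{2d}$ points, where $\epsilon$ is a small absolute constant. If $C_0$ is large, these bounds hold on the whole net, outside an additional event of probability $e^{-d}$.

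Let $M=\max_{\mathbb V}\|\Omega\|_*$. Since $\Omega$ is bilinear and alternating, $\|\Omega(a,b)\|_*\le M|a||b|$. Moving to a nearest net point thus changes $\|\Omega\|_*$ by at most $2\epsilon M$. This first gives $M\le C\sqrt{m/d}$. For $\epsilon$ small enough, it then gives

$$2\omega\le\|\Omega\|_*\le C\omega\quad\text{on }\mathbb V,\qquad\omega:=c_1\sqrt{m/d},\tag{E.5}$$

with an absolute constant $c_1>0$.

### E.3 THE FIELD J AND ITS DIVERGENCE

Set

$$\tau=\omega/m=c_1/\sqrt{md},\qquad J=\Omega(\tau^2I_m-\Omega^2)^{-1/2}.$$

This field is smooth and skew-symmetric, with $\|J\|\le1$. By equation E.5,

$$\langle J,\Omega\rangle=\sum_i\frac{\varsigma_i^2}{\sqrt{\tau^2+\varsigma_i^2}}\ge\|\Omega\|_*-m\tau\ge\omega.$$

It remains to bound the divergence. We have $iJ=F(i\Omega)$, where $F(t)=t/\sqrt{\tau^2+t^2}$ is $\tau^{-1}$-Lipschitz. In an eigenbasis of $i\Omega$, the derivative of this matrix function multiplies entries by divided differences of $F$. The derivative $\mathcal D$ of $\Omega\mapsto J$ therefore has norm at most $\tau^{-1}$ for the Frobenius norm.

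Fix $(x,y)\in\mathbb V$ and a unit vector $u\in\mathbb R^m$. Let $T^j$ be the image under $\mathcal D^*$ of the skew-symmetric part of $e_ju^\top$. These skew-symmetric matrices depend only on $P,Q,u$, and $\|T^j\|_F\le\tau^{-1}$. Moreover,

$$\langle u,\operatorname{div}J\rangle=\sum_j\langle T^j,X_j\Omega\rangle,\qquad X_j\Omega=\Omega(p_j,y)+\Omega(x,q_j).$$

Expanding with equation 3.1 gives

$$\tfrac12\langle u,\operatorname{div}J\rangle=\sum_j\big\langle(P^\top P+Q^\top Q)e_j,\,T^jh\big\rangle+\sum_{j,a,b}T^j_{ab}\big(\langle q_b,G^ap_j\rangle-\langle p_b,G^aq_j\rangle\big).$$

By equation E.4, the first sum has absolute value at most $C|h|/\tau$.

The second sum involves only the compressions of the $G^a$ to $\{x,y\}^\perp$. Conditionally on $(P,Q)$, it is therefore a centered Gaussian variable. With $(T_a)_{bj}=T^j_{ab}$, its variance is at most

$$2v\sum_a\|QT_aP^\top-PT_aQ^\top\|_F^2\le8v\|P\|^2\|Q\|^2\frac m{\tau^2}\le\frac Cm.$$

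To make this estimate uniform, use

$$(\tau^2I_m-\Omega^2)^{-1/2}=\frac2\pi\int_0^\infty\big((\tau^2+t^2)I_m-\Omega^2\big)^{-1}dt.$$

Since $\tau\ge c_1/d$, the first two derivatives of $\Omega\mapsto J$ are bounded by a fixed power of $d$ on skew-symmetric matrices with bounded entries. Under equation E.1, the bilinear maps $h$, $\Omega$ and $X_j\Omega$ have bounded entries on unit vectors. Hence $\langle u,\operatorname{div}J\rangle$ and $|h|/\tau$ are $d^{C}$-Lipschitz on $\mathbb V\times\mathbb S^{m-1}$.

Take a net of mesh $d^{-C-1}$, with at most $e^{C'd\log d}$ points. Outside an additional event of probability $e^{-d}$, the Gaussian sum is at most $C\sqrt{d\log d/m}$ at all these points. It follows that, everywhere on $\mathbb V$,

$$|\operatorname{div}J|^2\le C\Big(md\,|h|^2+\frac{d\log d}m\Big).$$

In our range of $m$, we have $d\log d/m\le C\omega d$, $md\le C\omega d^2$ and $\|S\|\le2$. So equation 3.2 holds with an absolute constant $K$. Theorem 3.2.1 gives equation E.2.

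### E.4 LOW DEGREES

Fix $\ell$, and let $Y_k=-\frac12X_k^2$, restricted to $\mathcal H_\ell$. These matrices are independent and positive semidefinite. Their law is invariant under conjugation by $SO(d)$, so irreducibility makes $\mathbb EY_k$, $\mathbb EY_k^2$ and $\mathbb Ee^{-\theta Y_k}$ scalar. In particular,

$$\mathbb EY_k=\eta I,\qquad\eta=v\mu_\ell/2\ge\ell/(2m).$$

For skew-symmetric $A,A'$, Cauchy–Schwarz gives $\operatorname{tr}(AA'AA')\le\operatorname{tr}(A^2A'^2)$. Wick's formula then yields $\mathbb E\operatorname{tr}X_k^4\le3v^2\mu_\ell^2N_\ell$, that is, $\mathbb EY_k^2\preceq3\eta^2I$. Hence, for $\theta>0$,

$$\mathbb Ee^{-\theta Y_k}\preceq\exp\big(-\theta\eta+\tfrac32\theta^2\eta^2\big)I.$$

For independent self-adjoint matrices, Tropp (2012, Theorem 3.6) gives

$$\mathbb P\Big(\lambda_{\min}\Big(\sum_kY_k\Big)\le t\Big)\le e^{\theta t}\operatorname{tr}\exp\Big(\sum_k\log\mathbb Ee^{-\theta Y_k}\Big).$$

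With $t=(1-\epsilon)m\eta$ and $\theta=\epsilon/(3\eta)$, the right-hand side is at most $d^\ell e^{-m\epsilon^2/6}$. Choose $\epsilon^2=12\ell\log d/m$. The failure probabilities sum to at most $\sum_{\ell\ge1}d^{-\ell}\le2/d$. This proves equation E.3 when $\epsilon<1$, and the other case is trivial. $\square$

## F PROOF OF THEOREM 3.4.1: RATES AND CUTOFF

We work on the event of Proposition E.1, with $d$ large. Put $\ell_0=m/\log^4d$. By equation E.3,

$$2\lambda_\ell\ge\ell(1-1/\log d)\qquad\text{for }\ell\le\ell_0.\tag{F.1}$$

### F.1 THE TWO RATES

Equation F.1 gives $2\lambda_\ell\ge1$ for $2\le\ell\le\ell_0$. For $\ell>\ell_0$, equation E.2 gives $2\lambda_\ell\ge c\,d^{1/4}/\log^4d\ge1$. Since $2\lambda_1=\lambda_{\min}(S)\le1$, we have $\alpha_*=2\lambda_1$. Part 1 follows from equation E.3.

The lower bound in part 2 follows from equation E.2 and Theorem 3.1.1. The upper bound follows from equation E.1 and Theorem 3.3.1.

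### F.2 THE MIXING TIME

*Upper bound.* For $\ell>\ell_0$,

$$\log N_\ell\le\ell\log\big(e(1+d/\ell_0)\big)\le C\ell\log\big(\tfrac dm\log d\big).$$

Let $s_*=C_2\sqrt{d/m}\,\log(\frac dm\log d)$, with $C_2$ large. Equation E.2 gives

$$N_\ell e^{-2s\lambda_\ell}\le e^{-\ell}\qquad\text{for }\ell>\ell_0,\ s\ge s_*.\tag{F.2}$$

For $|r|\le\log d$, equation F.1 and $N_\ell\le(2d)^\ell/\ell!$ give

$$N_\ell e^{-2s\lambda_\ell}\le\frac{(2e^{2-r})^\ell}{\ell!}\qquad\text{for }\ell\le\ell_0,\ s\ge\log d+r.\tag{F.3}$$

For $r=5$, these bounds sum to less than $1/4$. Theorem 3.1.1 gives $T_{\rm mix}\le\max\{\log d+5,s_*\}$. If $d/m\le\log d$, then $s_*\le\log d$. Otherwise, $s_*\le2C_2\sqrt{d/m}\log(d/m)$. This proves the upper bound in part 3.

*Lower bound.* Start from a unit vector $x$. Put $\xi(y)=\sqrt d\,\langle x,y\rangle$ and $s=\log d-3$. Since $\mathbb E\vec x_s=e^{-sS/2}x$, equation E.1 gives

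$$\mathbb E\xi(\vec x_s)\ge e^{3/2}-o(1).$$

Identify $\mathcal H_2$ with the traceless symmetric matrices. Its $L^2$ norm is proportional to the Frobenius norm, and $\|xx^\top-I_d/d\|_F\le1$. By equation E.3,

$$\mathbb E\xi(\vec x_s)^2\le1+de^{-s\lambda_2}\le1+e^3+o(1).$$

So $\xi(\vec x_s)$ has mean at least $4$ and variance at most $1+o(1)$. Under $\sigma$, the function $\xi$ has mean $0$ and variance $1$. Chebyshev's inequality for the event $\{\xi>2\}$ gives $\delta(s)\ge1/2-o(1)$, and hence $T_{\rm mix}\ge\log d-3$.

Theorem 3.3.1 gives $1+T_{\rm mix}\ge c\sqrt{d/m}$. Since $T_{\rm mix}\ge1$, part 3 follows.

### F.3 THE PROFILES

Fix $r$, and put $s=\log d+r$ and $a=e^{-r/2}$. Consider any sequence of admissible $m$, tensors in the event, and unit starting points $x$, with $d\to\infty$. The hypothesis of part 4, with a large enough constant, ensures $s_*\le\frac12\log d\le s$. By equations F.2 and F.3, the tails of the expansion B.2 are small in $L^2(\sigma)$, uniformly for large $d$. It remains to identify the limit of each term.

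Fix $\ell$ and let $\zeta=Z_\ell^x/\sqrt{N_\ell}$. This unit vector has the form $\zeta(y)=\psi(\langle x,y\rangle)$, so

$$X_A\zeta(y)=-\psi'(\langle x,y\rangle)\langle Ax,y\rangle.$$

By symmetry around $x$, the quantity $\|X_A\zeta\|_2^2$ is proportional to $|Ax|^2$. Summing over the fields $X_{ij}$ identifies the constant as $\mu_\ell/(d-1)$. Therefore

$$\mathcal E(\zeta)=\frac{\mu_\ell}{2(d-1)}\langle x,Sx\rangle=\frac\ell2+o\Big(\frac1{\log d}\Big).$$

Let $\nu$ be the spectral measure of $-L$ at $\zeta$. Its mean is $\mathcal E(\zeta)$. By equation E.3, it is supported above $\ell/2-o(1/\log d)$. These two facts imply $\int|\lambda-\ell/2|\,d\nu=o(1/\log d)$, and also that $e^{-s(\lambda-\ell/2)}$ is bounded on the support. Hence

$$\|e^{s\ell/2}e^{sL}\zeta-\zeta\|_2^2=\int|e^{-s(\lambda-\ell/2)}-1|^2d\nu\to0.$$

Since $N_\ell\sim d^\ell/\ell!$, we obtain

$$\Big\|e^{sL}Z_\ell^x-\frac{a^\ell}{\sqrt{\ell!}}\,\zeta\Big\|_2\to0.$$

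The function $\zeta$ is the $\ell$-th orthonormal polynomial in $\xi$, with positive leading coefficient. Under $\sigma$, the moments of $\xi$ converge to those of a standard Gaussian variable $g$. The coefficients of this polynomial therefore converge to those of the normalized Hermite polynomial $\mathrm{He}_\ell/\sqrt{\ell!}$. Thus $q^x_s$, viewed as a random variable under $\sigma$, converges in law to

$$\sum_{\ell\ge0}\frac{a^\ell}{\ell!}\mathrm{He}_\ell(g)=e^{ag-a^2/2}.$$

Its second moments are bounded, so uniform integrability gives

$$\frac12\int|q_s^x-1|\,d\sigma\to2\Phi(a/2)-1,\qquad\int q^x_s\log q^x_s\,d\sigma\to\frac{a^2}2.$$

The sequence was arbitrary, so these limits are uniform. By conditioning on the norm and using convexity, the suprema over $p_0$ equal the suprema over point masses on the unit sphere. This proves part 4. $\square$
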